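# When Did Improvement End? Sharp Adaptive Localization of a Data-Dependent Change Point in Self-Evolving Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-evolving LLM system that stops early must choose an artifact to return, which requires estimating the round at which its expected gain fell below a threshold. Yin, Liu and Qi (2026) bound the error of this estimate for a fixed betting fraction and a deterministic change point defined by the log growth of that bet. We remove these restrictions and determine the best possible error, including its leading constant. Suppose that there are $N$ rounds of $n$ items, that the change may be triggered by the system's own history, and that the gains have margin $\Delta$ and second moment $v$ about the threshold. For small margins, the minimax error at confidence $1-\alpha$ is, to first order,

$$
\frac{v}{4n\Delta^2}\Big(\sqrt{\log(1/\alpha)}+\sqrt{\log(N/\alpha)}\Big)^2 .
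$$

For a deterministic change point it is $v\log(1/\alpha)/(n\Delta^2)$. We attain these radii with an explicit estimator that knows neither $\Delta$ nor $v$. Its guarantee is finite-sample, uniform over horizons, and valid for dependent, nonstationary streams. For binary evaluations with arbitrary margins, we characterize all radii that one estimator can attain simultaneously. We also show that selecting the wealthiest aGRAPA restart has no such guarantee.

## 1 Introduction

Self-evolving LLM systems propose edits to a prompt or skill document and evaluate each candidate against the incumbent. Yin, Liu and Qi (2026) monitor these paired evaluations with betting processes restarted at every round. They stop when some restart has gained enough wealth, and they estimate the change point by the starting round of the wealthiest restart. Their localization theorem bounds the error, with probability $1-\alpha$, by

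$$
\frac{2\sigma^2}{n\kappa^2}\log\frac{2}{\alpha\,(1-e^{-n\kappa^2/(2\sigma^2)})}. \tag{1}
$$

Here $\kappa$ and $\sigma$ are the margin and the sub-Gaussian scale of the log growth of one fixed bet.

This guarantee has three limitations. It covers only a fixed bet, and the authors leave adaptive betting open. It locates a sign change in log growth, which can be far from the round at which the expected gain crosses the threshold. Finally, its proof takes the change point to be deterministic, although the time at which a self-evolving system saturates depends on the edits it has accepted. We therefore ask:

> **(i) How accurately can a change point be located when the system's own history determines it?**
>
> **(ii) Can this accuracy be reached without knowing the margin, the noise level, or the right bet?**

We answer both questions by letting each candidate round choose its bet in hindsight. The bet certifies a lower bound on the change point, and we report the largest certified bound. A deterministic inequality shows that no certificate can overshoot by much once the data following the true change are typical. The search over bets therefore needs no union bound.

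We make three contributions. First, we prove a finite-sample localization bound for the threshold crossing of the expected gain, allowing a data-dependent change time and requiring only averaged margins (Proposition 1). Second, we prove a lower bound with the same leading constant and characterize the attainable radii beyond small margins (Propositions 2 and 3). Third, we improve (1) under its own hypotheses and show that it does not extend to the wealthiest aGRAPA restart (Propositions 4 and 5).

## 2 Related work

**Sequential detection by betting.** The closest work is Yin, Liu and Qi (2026), whose model we adopt. Their detector combines the e-detectors of Shin, Ramdas and Rinaldo (2024) with the bets of Waudby-Smith and Ramdas (2024). Ram and Ramdas (2026) obtain the optimal first-order detection delay for bounded means. Ritov (1990) and Moustakides (2008) study detection when the change time depends on the observations. We are not aware of an earlier result giving the cost of such dependence for localization.

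**Change-point localization.** Verzelen et al. (2023) give optimal localization rates, up to constants, for piecewise-constant means with independent noise. Hore and Ramdas (2026) construct confidence sets for exchangeable segments. Saha and Ramdas (2025, 2026) construct post-detection confidence sets from forward and backward e-processes, and we borrow the idea of testing a candidate from both sides. Their nonparametric backward tests use independence or exchangeability, which our streams lack. The change point is deterministic in all of these works.

**Sharp constants and adaptation.** For known laws and a deterministic change, centering an interval of plausible locations gains a factor of two over maximum likelihood. This idea comes from large-deviation minimax theory (Korostelev, 1997; Puhalskii and Spokoiny, 1998). Adaptation by pairwise comparison goes back to Lepski (1990), and Proposition 3 uses the tests of Hoeffding (1965) and the method of types (Csiszár, 1998). Our contribution is the sharp constant for data-dependent change times, and its attainment with unknown, time-varying laws.

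## 3 Method

### 3.1 Problem Formulation

The system runs for $N\le\infty$ rounds. Round $t$ produces candidate-minus-incumbent differences $X_{t,1},\dots,X_{t,n}\in[-1,1]$. Binary evaluations give values in $\{-1,0,1\}$. Let $\mathcal F_{t-1}$ contain everything known before these outcomes are revealed. As in Yin et al., the outcomes of round $t$ are conditionally independent given $\mathcal F_{t-1}$. Their laws may depend arbitrarily on the past.

Fix the threshold $\varepsilon\in(0,1)$, put $B=1+\varepsilon$, and define

$$
G_{t,i}=X_{t,i}-\varepsilon\in[-B,B],\qquad
g_t=\frac1n\sum_{i=1}^n\mathbb E[G_{t,i}\mid\mathcal F_{t-1}],\qquad
v_t=\frac1n\sum_{i=1}^n\mathbb E[G_{t,i}^2\mid\mathcal F_{t-1}].
$$

The change point $\nu$ is a *predictable time*, meaning that $\{\nu=s\}\in\mathcal F_{s-1}$ for every $s$. The main example is the first round with $g_t<0$. Let $J$ bound the number of finite values that $\nu$ can take. Thus $J=1$ covers every deterministic change point, and $J=N$ covers every predictable one under a finite budget.

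A *window* is a set of consecutive rounds. Given margins $\Delta_\pm>0$, moment bounds $v_\pm$ and integers $k_\pm\ge0$, let $\mathcal M$ be the event that $\nu$ is one of the rounds and both of the following hold.

- On every window of more than $k_-$ rounds ending at $\nu-1$, the average of $g_t$ is at least $\Delta_-$ and the average of $v_t$ is at most $v_-$.
- On every window of more than $k_+$ rounds starting at $\nu$, the average of $g_t$ is at most $-\Delta_+$ and the average of $v_t$ is at most $v_+$.

No margin is required of any individual round.

### 3.2 Proposed Method

For $\alpha\in(0,1)$, let $x_0=\log(56J/\alpha)$ and set

$$
\ell_-=x_0+\log(2x_0),\qquad \ell_+=\log\frac6\alpha,\qquad
\ell=\Big(\frac{\sqrt{\ell_-}+\sqrt{\ell_+}}2\Big)^2,\qquad c_\pm=\sqrt{\ell_\pm/\ell}.
$$

Then $\ell>1$, $c_-\ge1$ and $c_-+c_+=2$.

Summarize a window by $(z,q,m)$, where $m$ is its number of rounds and $z,q$ are the averages of $G_{t,i}$ and $G_{t,i}^2$ over its items. For an integer $k\ge0$, write $r=k+\frac12$ and $A=nr/\ell$. We say that $(z,q,m)$ *passes* $\mathsf T(k,D,c)$ if

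$$
q\le AD^2
\qquad\text{and}\qquad
z>D-\frac{cD}{2}\min_{\tau\in\{1,2\}}\Big(\frac{\tau q}{AD^2}+\frac{2r}{\tau m}\Big). \tag{2}
$$

The parameter $D>0$ is a trial margin. The second inequality says that neither of the betting fractions $\lambda=\tau c/(AD)$ refutes this margin, when $\log(1-\lambda G)$ is replaced by its quadratic approximation.

Call $(s,k)$ *certified* if there is a $D>0$ such that every window of more than $k$ rounds ending at $s-1$ passes $\mathsf T(k,D,c_-)$. The pair $(s,s-1)$ is always certified. Our estimator is

$$
\hat\nu_T=\max\{s-k:\ 0\le k<s\le T,\ (s,k)\text{ is certified}\}. \tag{3}
$$

Each window imposes three quadratic inequalities on $D$, so certification can be decided by sorting $O(s)$ roots.

> **Algorithm 1: Output selection by certified restarts**
>
> **Input:** $\varepsilon$, $\alpha$, $J$, and any alarm rule. Set $\hat\nu\leftarrow1$.
>
> For each round $s=1,2,\dots$:
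> 1. Observe the paired outcomes of round $s$.
> 2. For each certified $(s,k)$, set $\hat\nu\leftarrow\max(\hat\nu,s-k)$.
> 3. If the alarm is raised, return the artifact retained after round $\hat\nu-1$.

The alarm rule is unchanged and keeps its false-alarm guarantee.

### 3.3 Theoretical Analysis

Appendix A contains the proofs. The rate throughout is

$$
\Psi(J,\alpha)=\tfrac14\Big(\sqrt{\log(1/\alpha)}+\sqrt{\log(J/\alpha)}\Big)^2 .
$$

Since $\sqrt{\ell_+}\le\sqrt{\log(1/\alpha)}+\frac32$ and $\sqrt{\ell_-}\le\sqrt{\log(J/\alpha)}+\frac52$, we have $\sqrt\ell\le\sqrt{\Psi(J,\alpha)}+2$.

**Localization.** The following is our main result.

**Proposition 1 (Adaptive localization).** Let $\nu$ be a predictable time with at most $J$ finite values. Suppose that, for both signs,

$$
k_\pm+\frac12\ \ge\ \frac{v_\pm+17B\Delta_\pm}{n\Delta_\pm^2}\,(\ell+3). \tag{4}
$$

Then

$$
\Pr\big(\mathcal M\text{ holds and }\hat\nu_T-\nu\notin[-k_-,k_+]\text{ for some horizon }T\ge\nu\big)\le\alpha .
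$$

In particular, the bound applies at $T_{\rm alarm}$ on $\{\nu\le T_{\rm alarm}<\infty\}$.

The estimator does not use $k_\pm$, $\Delta_\pm$ or $v_\pm$. For a deterministic change, the leading factor $2\log(1/\alpha)$ in (1) becomes $\log(1/\alpha)$. The sub-Gaussian scale is replaced by a second moment, which is much smaller when candidate and incumbent rarely disagree. For a data-dependent change, a union bound on (1) would give the factor $2\log(N/\alpha)$, which is between two and eight times $\Psi(N,\alpha)$.

**Optimality.** Let $P,Q$ be laws on $\{-1,0,1\}$. In a *$(P,Q)$-stream*, $\nu\le N$ is predictable, and the items of round $t$ are conditionally i.i.d. from $P$ if $t<\nu$ and from $Q$ otherwise.

**Proposition 2 (Matching lower bound).** Let $\alpha<1/16$, $v>4B\Delta>0$ and $\varepsilon(1-\varepsilon)\le v-B\Delta\le1-\varepsilon^2$. There are laws $P,Q$, under which $G$ has means $\Delta,-\Delta$ and second moment at most $v$, with the following property.

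Let $2k+2\le N<\infty$, and let $\tilde\nu$ be any estimator that sees all $N$ rounds and may know $P$ and $Q$. If $\Pr(|\tilde\nu-\nu|>k)\le\alpha$ for every $(P,Q)$-stream, then

$$
k+\frac12\ \ge\ \frac{v-4B\Delta}{n\Delta^2}\Big(\sqrt{\Psi(H,\alpha)}-3\Big)_+^2,
\qquad H=\Big\lfloor\frac{N-1}{2k+1}\Big\rfloor .
$$

If the guarantee is required only for deterministic $\nu$, the bound holds with $H=1$.

To compare the two bounds, fix $v\in(\varepsilon(1-\varepsilon),1-\varepsilon^2]$ and put $r_*=v\Psi(N,\alpha)/(n\Delta^2)$. Let $\Delta\to0$ and $r_*\to\infty$, with $r_*=o(N)$ and $\log r_*=o(\log(N/\alpha))$. Then the minimax radius is $(1+o(1))r_*$, and (3) attains it. Knowing both laws would give no first-order advantage. For deterministic changes, the same conclusion holds with $\Psi(1,\alpha)=\log(1/\alpha)$ as $\alpha\to0$, without the condition on $\log r_*$.

**Arbitrary margins.** Let the outcomes lie in $\{-1,0,1\}$, and let $P_t$ be the average of their $n$ conditional laws in round $t$. Let $\mathfrak P,\mathfrak Q$ be arbitrary families of nonempty compact convex sets of laws. The model $(\mathcal P,\mathcal Q)\in\mathfrak P\times\mathfrak Q$ requires $P_t\in\mathcal P$ before $\nu$ and $P_t\in\mathcal Q$ from $\nu$ on.

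Fix $n$ and $\beta\ge0$, and write $L=\log(1/\alpha)$. If $\beta>0$, let $N=\lfloor\alpha^{-\beta}\rfloor$ and allow every predictable $\nu\le N$. If $\beta=0$, let $N=\infty$ and allow every deterministic $\nu$. Call functions $a:\mathfrak P\to(0,\infty)$ and $b:\mathfrak Q\to(0,\infty)$ *attainable* if there are estimators $\tilde\nu^\alpha_T$ with the following property. For each model, each $\zeta>0$ and all sufficiently small $\alpha$, every stream in the model satisfies

$$
\Pr\Big(-(1+\zeta)\frac{a(\mathcal P)L}{n}\le\tilde\nu^\alpha_T-\nu\le(1+\zeta)\frac{b(\mathcal Q)L}{n}\ \text{ for all horizons }T\ge\nu\Big)\ge1-\alpha .
$$

**Proposition 3 (All attainable radii).** The pair $(a,b)$ is attainable if and only if every model satisfies $(a(\mathcal P)+b(\mathcal Q))\,C_\beta(\mathcal P,\mathcal Q)\ge1$, where

$$
C_\beta(\mathcal P,\mathcal Q)=\inf_{P\in\mathcal P,\ Q\in\mathcal Q,\ R}\ \max\Big\{\frac{\mathrm{KL}(R\|P)}{1+\beta},\ \mathrm{KL}(R\|Q)\Big\}.
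$$

For a single model with $0<C_\beta<\infty$, the best symmetric radius is therefore $L/(2nC_\beta)$ to first order. At $\beta=0$, the constant $C_\beta$ is the Chernoff information.

**The fixed-bet setting.** Fix $\lambda\in(0,\frac12]$ and let $V_{t,i}=\log(1-\lambda G_{t,i})$, $Y_t=n^{-1}\sum_iV_{t,i}$ and $\mu_t=\mathbb E[Y_t\mid\mathcal F_{t-1}]$. The restart wealth is $W_T^{(s)}=\exp(n\sum_{t=s}^TY_t)$. The hypotheses of (1) are that $\nu$ is deterministic, $\mu_t\le-\kappa$ before $\nu$, $\mu_t\ge\kappa$ from $\nu$ on, and the centered $V_{t,i}$ are conditionally $\sigma^2$-sub-Gaussian. Put $I=n\kappa^2/(2\sigma^2)$.

**Proposition 4 (Fixed-bet localization).** For an integer $k\ge0$, let $U_T$ be the largest $s\le T$ such that $W_T^{(j)}<W_T^{(s)}$ for all $1\le j\le s-2k-1$. Under the hypotheses of (1),

$$
\Pr\big(|\max(1,U_T-k)-\nu|>k\text{ for some }T\ge\nu\big)
\le\min\Big\{5,\ 1+\frac1{1-e^{-I}}\Big\}\,e^{-(2k+1)I}.
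$$

The tail bound underlying (1) is $2e^{-(k+1)I}/(1-e^{-I})$. Proposition 4 is strictly smaller for every $k$ and $I$, and its only additional input is the tolerance $k$.

## 4 Examples

**Gradual saturation.** Suppose the margin in the $j$th round on either side of the change is at least $\varrho\min(j,k+1)^p$, where $p>0$ and $\varrho(k+1)^p\le B$. Then $\mathcal M$ holds with $k_\pm=k$, $v_\pm=B^2$ and $\Delta_\pm=\varrho(k+1)^p/(p+1)$. Condition (4) follows from

$$
(k+1)^{2p+1}\ge\frac{36(p+1)^2B^2(\ell+3)}{n\varrho^2}.
$$

The radius therefore scales as $(\ell/(n\varrho^2))^{1/(2p+1)}$, without knowledge of $p$ or $\varrho$. A bound that uses only the smallest margin, as (1) does, scales as $\ell/(n\varrho^2)$.

**The wealthiest adaptive restart can be far from the change.** Under aGRAPA,

$$
W_T^{(s)}=\prod_{t=s}^T\prod_{i=1}^n(1-\lambda_{s,t}G_{t,i}),
\qquad
\lambda_{s,t}=\min\Big\{\frac12,\ \frac{\max(\hat\mu,0)}{\hat\sigma^2+\hat\mu^2}\Big\}.
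$$

Here $\hat\mu$ and $\hat\sigma^2$ are the empirical mean and variance of $-G$ over rounds $s,\dots,t-1$, and $\lambda_{s,s}\in(0,\frac12]$ is fixed. The fixed mixture of Yin et al. instead averages the wealths for $\lambda\in\{0.1,0.2,0.4\}$. In both cases the alarm is raised when some restart reaches $1/\delta$.

Let $\varepsilon\le1/25$, and let $n$ and $m\ge4$ be even. In each of the first $m$ rounds, let half of the outcomes be $+1$ and half be $-1$. Let all later outcomes be $0$. The gain is always zero, so $\nu=1$.

**Proposition 5 (Failure of the wealthiest restart).** On this stream, aGRAPA with $\log(1/\delta)=6nm\varepsilon^2$ raises an alarm, and its wealthiest restart at that time misses $\nu$ by more than $m/2$. For the fixed mixture, the error at the alarm is exactly $m$ for every $\delta\in(0,1)$.

This stream has $\Delta_+=\varepsilon$ and $v_+=1+\varepsilon^2$ for every $m$. Proposition 1 therefore bounds the error of (3) independently of $m$ and $\delta$.

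## 5 Conclusion and Future Work

We determined the first-order minimax error for locating the end of worthwhile improvement, including the cost of letting the system's history determine that time. For small margins, an explicit rule attains this error without knowing the margin or the noise level.

The lower-order terms in (4) are not optimized and matter at moderate $\alpha$, and we have not evaluated the rule on LLM runs. Like (1), our guarantee is unconditional and does not give coverage conditional on the absence of a false alarm. The second-order terms, and the sharp adaptive constant for gradual saturation, remain open.

## A Proofs

We use Ville's inequality: a nonnegative supermartingale started at one ever reaches $e^x$ with probability at most $e^{-x}$.

### A.1 Incompatibility of Opposite Tests

**Lemma 1.** Let $c,c'>0$ with $c+c'=2$. If $(z,q,m)$ passes $\mathsf T(k,D,c)$ and $(-z,q,m)$ passes $\mathsf T(k',D',c')$, then $m\le k+k'$.

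*Proof.* Suppose that $m\ge k+k'+1=r+r'$. Put

$$
x=\frac r{r+r'},\qquad y=\sqrt{\frac q{AD^2}}\le1,\qquad t=\frac{D'}D .
$$

Then $r/m\le x$. From $q\le A'D'^2$ we obtain $t^2\ge y^2x/(1-x)\ge4x^2y^2$, so $t\ge2xy$. We claim that

$$
\min\{y^2+2x,\ 2y^2+x\}\le1+t .
$$

If $2x\le1+y$, then $1+t-y^2-2x\ge(1-y)(1+y-2x)\ge0$. Otherwise $y<2x-1\le x$, and $2y^2+x\le2xy+1\le1+t$. This proves the claim.

Substituting in (2) gives $z>D-\frac c2(D+D')$. Exchanging the roles of the two tests gives $-z>D'-\frac{c'}2(D+D')$. The sum of these inequalities is $0>0$, a contradiction. ∎

### A.2 A Backward Maximal Inequality

Products over windows with a common right endpoint need not form a supermartingale in reversed time. We control them by a drift argument in the style of Hajek (1982). Let $f(x)=x-1-\log x$. This function is nonnegative, convex, increasing on $[1,\infty)$, and zero at $1$.

**Lemma 2.** Let $E_j>0$ be adapted to $(\mathcal H_j)$, with $\log E_j$ integrable and $\mathbb E[E_j\mid\mathcal H_{j-1}]\le1$. Put $\omega_j=\mathbb E[-\log E_j\mid\mathcal H_{j-1}]$. For $\gamma>0$, define

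$$
S_K=\max_{0\le i\le K}\ e^{-\gamma i}\prod_{j=K-i+1}^KE_j .
$$

Then $\mathbb Ef(S_K)\le\mathbb E\sum_{j=1}^Ke^{-\gamma(K-j+1)}\omega_j$.

*Proof.* With $\rho=e^{-\gamma}$, we have $S_0=1$ and $S_j=\max(1,\rho E_jS_{j-1})$. For every $x>0$,

$$
f(\max(1,\rho x))\le\rho f(x).
$$

This is clear if $\rho x\le1$. Otherwise $f(\rho x)\le f(\rho x+1-\rho)\le\rho f(x)$ by monotonicity and convexity. Moreover,

$$
\mathbb E[f(E_jS_{j-1})\mid\mathcal H_{j-1}]\le S_{j-1}-1-\log S_{j-1}+\omega_j=f(S_{j-1})+\omega_j .
$$

Hence $\mathbb Ef(S_j)\le\rho\,(\mathbb Ef(S_{j-1})+\mathbb E\omega_j)$, and iteration proves the lemma. ∎

### A.3 Adaptive Localization Bound

*Proof of Proposition 1.* Rescaling $G$ and $D$ together preserves (2), so we may assume $B=1$. List the items in order, and let $(\mathcal H_j)$ refine $(\mathcal F_t)$ by revealing one item at a time. By conditional independence, this refinement does not change any item's conditional law.

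We treat the two sides together, dropping the subscript from $k,\Delta,v,c$. On the minus side, put $\xi_j=G_j$ and $\gamma=1/(nr)$. On the plus side, put $\xi_j=-G_j$ and $\gamma=0$. Let $\mu_j$ and $w_j$ be the conditional means of $\xi_j$ and $\xi_j^2$. The *relevant windows* of a side are those appearing in the definition of $\mathcal M$.

**Step 1: Choice of the trial margin.** Let $\Delta_1=\Delta/(1+1/\ell)$. Since $(1+1/\ell)^2\le1+3/\ell$, condition (4) gives $A\Delta_1^2\ge v+17\Delta$. Thus $D=\Delta_1-6/A$ is positive, and

$$
AD^2\ge A\Delta_1^2-12\Delta_1\ge v+5D,
\qquad
\Delta\ge D+\frac D\ell+\frac6A . \tag{5}
$$

For $\lambda=1/(AD)$, it follows that $\lambda\le1/5$, $\lambda v\le D$ and $\lambda^2v\le1/A$.

**Step 2: Three supermartingales.** We use the inequality $e^{y-y^2/2}\le1+y+|y|^3/3$ (cf. Fan, Grama and Liu, 2015). For $y\ge0$, it follows from $\log(1+y)\ge y-y^2/2$. For $y=-u<0$, the second derivative of the left side is $u(2+u)e^{-u-u^2/2}\le2u$, and we integrate twice.

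Put $\lambda_1=c\lambda$, $\lambda_2=2c\lambda$ and $\lambda_3=2\lambda$. All three are at most $4\lambda<1$. Define

$$
E_j^{(\tau)}=\exp\Big(-\lambda_\tau\xi_j-\tfrac12\lambda_\tau^2\xi_j^2+\lambda_\tau\mu_j-\tfrac13\lambda_\tau^3w_j\Big)\quad(\tau=1,2),
$$

$$
E_j^{(3)}=\exp\big(\lambda_3\xi_j^2-(\lambda_3+\lambda_3^2)w_j\big).
$$

Each has conditional mean at most one. For $\tau=1,2$, this follows from the preceding inequality and $|\xi_j|^3\le\xi_j^2$. For $\tau=3$, it follows from $e^y\le1+y+y^2$ on $[0,1]$ and $\xi_j^4\le\xi_j^2$. In all three cases,

$$
\mathbb E[-\log E_j^{(\tau)}\mid\mathcal H_{j-1}]\le\lambda_\tau^2w_j . \tag{6}
$$

Call a side *good* if, on each of its relevant windows, with $M=nm$ items,

$$
\sum_j\log E_j^{(\tau)}<c^2\ell+\gamma M\qquad(\tau=1,2,3). \tag{7}
$$

**Step 3: A good side passes its test.** Assume $\mathcal M$ and (7). Let $z,q$ be the averages of $\xi_j,\xi_j^2$ on a relevant window. Since $M>nr=A\ell$, the right side of (7) is at most $5M/A$. The case $\tau=3$ gives

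$$
q<v+2\lambda v+\frac5{2A\lambda}\le v+5D\le AD^2 .
$$

For $\tau=1,2$, dividing (7) by $\lambda_\tau M$ gives

$$
z>\Big(\Delta-\frac{\lambda_\tau^2v}3-\frac\gamma{\lambda_\tau}\Big)-\Big(\frac{\lambda_\tau q}2+\frac{c^2\ell}{\lambda_\tau M}\Big).
$$

Here $\lambda_\tau^2v/3\le16/(3A)\le6/A$. Also $\gamma/\lambda_\tau\le D/\ell$, since either $\gamma=0$ or $c\ge1$. By (5), the first bracket is at least $D$. The second bracket equals

$$
\frac{cD}2\Big(\frac{\tau q}{AD^2}+\frac{2r}{\tau m}\Big).
$$

So $(z,q,m)$ passes $\mathsf T(k,D,c)$.

**Step 4: The plus side.** Because $\nu$ is predictable, the products of the $E_j^{(\tau)}$ started at round $\nu$ are supermartingales. By Ville's inequality, this side fails to be good with probability at most $3e^{-\ell_+}=\alpha/2$.

**Step 5: The minus side.** Fix a possible value $s$ of $\nu$ with $s-1>k$. For other values there is no relevant window. Let $K=n(s-1)$ and

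$$
\Gamma_j=\sum_{i\le j}e^{-\gamma(K-i+1)}w_i\qquad(j\le K).
$$

On $\mathcal M\cap\{\nu=s\}$, the last $i\le K$ items before round $s$ lie in a relevant window of $\max(k+1,\lceil i/n\rceil)$ rounds. Their $w_j$ therefore sum to at most $v(i+2nr)$. Summation by parts gives, on this event,

$$
\Gamma_K\le(1-e^{-\gamma})\sum_{i\ge1}e^{-\gamma i}\,v(i+2nr)\le v\Big(\frac1\gamma+2nr\Big)=3nrv .
$$

Replace $E_j^{(\tau)}$ by $1$ whenever $\Gamma_j>3nrv$. This replacement is predictable and changes nothing on $\mathcal M\cap\{\nu=s\}$. For the modified variables, Lemma 2 and (6) give $\mathbb Ef(S_K^{(\tau)})\le3nrv\lambda_\tau^2$. Using $c\ge1$ and $\lambda^2v\le1/A$,

$$
\sum_{\tau=1}^3\mathbb Ef(S_K^{(\tau)})\le3nrv\,(5c^2+4)\lambda^2\le27c^2\ell=27\ell_- .
$$

A violation of (7) on $\mathcal M\cap\{\nu=s\}$ forces $S_K^{(\tau)}\ge e^{\ell_-}$ for some $\tau$. Since $1\le\ell_-\le2x_0$, we have $e^{\ell_-}=2x_0e^{x_0}\ge56J\ell_-/\alpha$, and hence $f(e^{\ell_-})\ge54J\ell_-/\alpha$. By Markov's inequality, such a violation has probability at most $\alpha/(2J)$. Summing over $s$ gives $\alpha/2$.

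**Step 6: Conclusion.** Suppose that $\mathcal M$ holds and both sides are good, and let $T\ge\nu$. If $k_-\ge\nu-1$, then $\hat\nu_T\ge1\ge\nu-k_-$. Otherwise Step 3 certifies $(\nu,k_-)$, so again $\hat\nu_T\ge\nu-k_-$.

Now suppose that some certified $(s,k')$ with $s\le T$ has $s-k'>\nu+k_+$. The window $[\nu,s-1]$ has $m>k'+k_+$ rounds. Its summary $(z,q,m)$ passes $\mathsf T(k',D',c_-)$ for some $D'$. By Step 3, $(-z,q,m)$ passes $\mathsf T(k_+,D,c_+)$ for the trial margin $D$ of the plus side. This contradicts Lemma 1. Hence $\hat\nu_T\le\nu+k_+$. ∎

### A.4 Lower Bound for a Data-Dependent Change Point

The hard stream waits until its pre-change data happen to resemble a change, and changes only then.

**Lemma 3.** Let $\alpha<1/16$, let $d$ be a positive integer with $d<N<\infty$, and let $k_-,k_+\ge0$ be real numbers with $k_-+k_+<d$. Suppose that $\Pr(-k_-\le\tilde\nu-\nu\le k_+)\ge1-\alpha$ for every $(P,Q)$-stream. Let $R$ be a law such that

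$$
\mathcal T=\{x:\ R^{nd}(x)\le e^uP^{nd}(x),\ \ R^{nd}(x)\le e^{u'}Q^{nd}(x)\}
$$

satisfies $R^{nd}(\mathcal T)\ge1/2$. Then, with $H=\lfloor(N-1)/d\rfloor$,

$$
u\ge\log\frac H{8\alpha}\qquad\text{or}\qquad u'\ge\log\frac1{8\alpha}. \tag{8}
$$

If the guarantee is assumed only for deterministic $\nu$, then (8) holds with $H=1$.

*Proof.* Assume $u'<\log(1/(8\alpha))$. Form $H$ blocks of $d$ rounds, starting at $s_j=(j-1)d+1$. Put $\pi_0=\min\{e^{-u},1/(2H)\}$ and

$$
\pi(x)=\pi_0\mathbf 1_{\mathcal T}(x)\frac{R^{nd}(x)}{P^{nd}(x)}\in[0,1],\qquad 0/0=0 .
$$

Let $\mathsf m_j$ be the product measure with factor $(1-\pi)P^{nd}$ on each block before $j$, factor $\mathbf 1_{\mathcal T}R^{nd}$ on block $j$, and factor $Q$ on each later item. Its total mass is at least $(1-\pi_0)^{j-1}/2\ge1/4$.

Let $F_j=\{\tilde\nu\le s_j+k_+\}$. The law of the stream with deterministic change point $s_j$ dominates $e^{-u'}\mathsf m_j$. Hence $\mathsf m_j(F_j^c)\le e^{u'}\alpha<1/8$, and so $\mathsf m_j(F_j)>1/8$.

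Now generate blocks from $P$. After each block $x$, toss a coin with success probability $\pi(x)$. If the first success follows block $j$, set $\nu=s_j+d$. If there is no success, set $\nu=N$. With the coins included in the filtration, this is a $(P,Q)$-stream.

Restricted to a first success after block $j$, the data have measure $\pi_0\mathsf m_j$. On that event, $F_j$ implies $\tilde\nu-\nu\le k_+-d<-k_-$. Therefore $\alpha\ge H\pi_0/8$. Since $\alpha<1/16$, we must have $\pi_0=e^{-u}$, which gives the first alternative in (8).

For the deterministic version, use the stream with $\nu=d+1$. Its law dominates $e^{-u}\mathsf m_1$, so $\alpha\ge e^{-u}/8$. ∎

In particular, (1) cannot extend unchanged to predictable $\nu$. Take $P,Q$ of full support with $\mathbb E_PV<0<\mathbb E_QV$. Lemma 3 with $R=Q$ and $u'=0$ shows that any valid radius $k$ satisfies $n(2k+1)\max_x\log(Q(x)/P(x))\ge\log(H/(8\alpha))$. No fixed $k$ satisfies this for all $N$.

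*Proof of Proposition 2.* Put $v_0=v-B\Delta$. Define $R_0$ on $\{-1,0,1\}$ by $R_0(\pm1)=(v_0+\varepsilon^2\pm\varepsilon)/2$. By the hypotheses, this is a probability law, and under it $G$ has mean $0$ and second moment $v_0$.

Let $h=\Delta G/v_0$, so that $|h|\le\eta:=B\Delta/v_0<1/3$. For $\theta\in[-1,1]$, put $R_\theta=(1+\theta h)R_0$. Under $R_\theta$, the mean of $G$ is $\theta\Delta$ and its second moment is at most $v_0+B\Delta=v$. Take $P=R_1$, $Q=R_{-1}$ and $d=2k+1$, and define $y>0$ by

$$
y^2=\frac{nd\,\mathbb E_{R_0}h^2}{(1-\eta)^3}=\frac{nd\Delta^2}{v_0(1-\eta)^3}\le\frac{nd\Delta^2}{v-4B\Delta}. \tag{9}
$$

The function $\theta\mapsto\mathrm{KL}(R_\theta\|R_{\pm1})$ and its first derivative vanish at $\pm1$. Its second derivative is $\mathbb E_{R_0}[h^2/(1+\theta h)]\le\mathbb E_{R_0}h^2/(1-\eta)$. Also,

$$
|\log(R_\theta/R_{\pm1})|\le\frac{(1\mp\theta)|h|}{1-\eta},\qquad R_\theta\le\frac{R_0}{1-\eta}.
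$$

Write $y_\pm=(1\mp\theta)y$. Under $R_\theta^{nd}$, the log-likelihood ratio against $R_{\pm1}^{nd}$ therefore has mean at most $y_\pm^2/2$ and variance at most $y_\pm^2$. By Chebyshev's inequality, Lemma 3 applies with $R=R_\theta$ and

$$
u=\tfrac12y_+^2+2y_+,\qquad u'=\tfrac12y_-^2+2y_- .
$$

The two alternatives in (8) define closed sets of $\theta$ that cover $[-1,1]$. The first contains $-1$, where $u'=0$, and the second contains $1$, where $u=0$. By connectedness, both alternatives hold at some $\theta$. Since $2\log8<9$, at that point

$$
y_++3\ge\sqrt{2\log(H/\alpha)},\qquad y_-+3\ge\sqrt{2\log(1/\alpha)} .
$$

Adding these gives $y+3\ge\sqrt{2\Psi(H,\alpha)}$, so $y^2\ge2(\sqrt{\Psi(H,\alpha)}-3)_+^2$. Combining this with (9) completes the proof. ∎

### A.5 Characterization of Attainable Radii

*Proof of Proposition 3.*

**Sufficiency.** Write $K(R,\mathcal P)=\min_{P\in\mathcal P}\mathrm{KL}(R\|P)$. Consider a fixed window with $M$ items and empirical law $\hat R$. Conditionally on the information at its start,

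$$
\Pr(\hat R=R\text{ and }P_t\in\mathcal P\text{ throughout the window})\le e^{-MK(R,\mathcal P)}. \tag{10}
$$

To prove (10), suppose first that $K(R,\mathcal P)$ is finite, with minimizer $P^*$. Put $e(x)=R(x)/P^*(x)$ on the support of $R$, and $e(x)=0$ elsewhere. First-order optimality gives $\mathbb E_Pe\le1$ for all $P\in\mathcal P$. By conditional independence and the arithmetic–geometric mean inequality, $\mathbf 1\{P_t\in\mathcal P\}\prod_ie(X_{t,i})$ has conditional mean at most one. On the event in (10), the product of these factors over the window is $e^{MK(R,\mathcal P)}$, so Markov's inequality applies. If $K(R,\mathcal P)=\infty$, convexity implies that $R$ charges a symbol that no law in $\mathcal P$ charges, and the event is null.

There are at most $\frac34(M+1)^2$ empirical laws, and $\frac34\sum_{M\ge1}(M+1)^{-2}<\frac12$. Say that $\mathcal P$ *fits at* $s$ if every window ending at $s-1$ satisfies

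$$
MK(\hat R,\mathcal P)\le(1+\beta)L+4\log(M+1).
$$

The change point has at most $e^{\beta L}$ values. By (10) and a union bound, the true $\mathcal P$ fits at $\nu$ except with probability $\alpha/2$. Applying (10) to $\mathcal Q$ conditionally on each event $\{\nu=s\}$ shows that, except with probability $\alpha/2$, every window starting at $\nu$ satisfies

$$
MK(\hat R,\mathcal Q)\le L+4\log(M+1).
$$

We work on the event that both statements hold.

For $a>0$, put $x_a=aL+4a\log(1+a^2)$ and $\phi(a)=x_a+8\sqrt{x_a}+32$. Define

$$
\tilde\nu_T^\alpha=\max\Big\{1,\ \Big\lceil\sup\big\{s-\phi(a(\mathcal P'))/n:\ s\le T,\ \mathcal P'\in\mathfrak P\text{ fits at }s\big\}\Big\rceil\Big\}.
$$

For $T\ge\nu$, this is at least $\nu-\phi(a(\mathcal P))/n$.

Suppose that $\mathcal P'$ fits at some $s>\nu$. Write $a=a(\mathcal P')$, $b=b(\mathcal Q)$ and $M=n(s-\nu)$. The hypothesis for $(\mathcal P',\mathcal Q)$, applied to the empirical law of $[\nu,s-1]$, gives

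$$
M\le(a+b)\big(L+4\log(M+1)\big).
$$

We have $\log(M+1)\le\log(1+a^2)+\log(1+M/a^2)\le\log(1+a^2)+\sqrt M/a$, and likewise for $b$. Thus $M\le x_a+x_b+8\sqrt M$. It follows that $\sqrt M\le8+\sqrt{x_a}+\sqrt{x_b}$, and then that $M\le\phi(a)+\phi(b)$.

Therefore $\tilde\nu_T^\alpha\le\nu+\phi(b(\mathcal Q))/n+1$. Since $\phi(a)\sim aL$ for each fixed $a$ as $\alpha\to0$, the pair is attainable.

**Necessity.** Suppose that an attainable pair has $(a+b)C_\beta<1$ in some model. Choose $P,Q,R$ and $x,\zeta>0$ such that

$$
\max\Big\{\frac{\mathrm{KL}(R\|P)}{1+\beta},\ \mathrm{KL}(R\|Q)\Big\}<x,
\qquad \chi:=(1+2\zeta)(a+b)x<1 .
$$

Set $k_-=(1+\zeta)aL/n$, $k_+=(1+\zeta)bL/n$ and $d=\lceil(1+2\zeta)(a+b)L/n\rceil$. Take $u'=ndx$ and $u=(1+\beta)ndx$. By the law of large numbers, $R^{nd}(\mathcal T)\to1$ as $\alpha\to0$.

Apply Lemma 3 at horizon $N$ if $\beta>0$, and its deterministic version at horizon $d+1$ if $\beta=0$. In both cases $\log H=\beta L+o(L)$. But $u'\sim\chi L$ and $u\sim\chi(1+\beta)L$, so both alternatives in (8) fail for small $\alpha$. This is a contradiction. ∎

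### A.6 Fixed-Bet Localization

*Proof of Proposition 4.* Let $d=2k+1$. Suppose that $\sum Y_t$ is negative on every window of at least $d$ rounds ending at $\nu-1$, and positive on every such window starting at $\nu$. Then $\nu\le U_T\le\nu+2k$ for all $T\ge\nu$, and the error is at most $k$. It remains to bound the probability that either condition fails.

Put $\theta=n\kappa/\sigma^2$. Let $E_t=\exp(\pm\theta(Y_t-\mu_t)-I)$, with the plus sign before $\nu$ and the minus sign from $\nu$ on. Then

$$
\mathbb E[E_t\mid\mathcal F_{t-1}]\le1,\qquad
\mathbb E[-\log E_t\mid\mathcal F_{t-1}]=I,\qquad
e^{\pm\theta Y_t}\le e^{-I}E_t .
$$

A failure after the change forces a product of the $E_t$ started at $\nu$ to reach $e^{dI}$. By Ville's inequality, this has probability at most $e^{-dI}$.

A failure before the change requires $\nu>d$. With $S$ as in Lemma 2 and $\gamma=I$, it forces

$$
S_{\nu-d-1}\prod_{t=\nu-d}^{\nu-1}e^{-I}E_t\ge1 .
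$$

This has probability at most $e^{-dI}\,\mathbb ES_{\nu-d-1}$. Bounding the maximum by a sum gives $\mathbb ES_K\le1/(1-e^{-I})$. Jensen's inequality and Lemma 2 give $f(\mathbb ES_K)\le I/(e^I-1)\le1<f(4)$, so also $\mathbb ES_K\le4$. Adding the two failure probabilities proves the result. ∎

### A.7 Failure of the Wealthiest Restart

*Proof of Proposition 5.* In each of the first $m$ rounds, a fraction $\lambda$ earns log wealth per item equal to

$$
\tfrac12\log\big((1+\lambda\varepsilon)^2-\lambda^2\big)\le\lambda\varepsilon-\tfrac12\lambda^2(1-\varepsilon^2)\le\varepsilon^2 . \tag{11}
$$

In each later round it earns $\log(1+\lambda\varepsilon)$ per item.

Consider aGRAPA started at $s\le m/2+1$. In rounds $m<t\le2m$ it has $\hat\mu=\varepsilon$ and $\hat\sigma^2=(m-s+1)/(t-s)\ge1/4$, so $\lambda_{s,t}\le4\varepsilon$. Therefore $\log W_T^{(s)}\le5nm\varepsilon^2$ for all $T\le2m$.

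The restart at $m+1$ bets $1/2$ from its second round on, so

$$
\log W_{2m}^{(m+1)}\ge n(m-1)\log(1+\varepsilon/2)\ge\frac{nm\varepsilon}4\ge6nm\varepsilon^2 .
$$

The alarm is thus raised by round $2m$, and every restart that has reached the threshold at that time has $s>m/2+1$.

For $\lambda\in\{0.1,0.2,0.4\}$, the middle expression in (11) is negative, while all later growth is positive. The mixture therefore raises its alarm at a finite time after $m$. At that time each component, and hence their average, is uniquely maximized at $s=m+1$. ∎
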